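\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ud}{\mathrm{U}_d}
\newcommand{\wto}{\rightsquigarrow}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{\bf An Elementary Proof of the Validity of the\\ Center-outward Stochastic Dominance Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

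\begin{document}
\maketitle

\begin{abstract}
Ma, Liu and Zhuang (2025) introduced bootstrap tests of first- and second-order multivariate stochastic dominance (MSD) built on entropic center-outward quantiles. Their main result says that the tests attain the nominal level on the boundary of the null hypothesis and are consistent. Its proof relies on Hadamard differentiability of entropic potentials, Donsker theorems for smooth function classes, and functional delta methods. We give a self-contained proof that uses none of these. An exact identity expresses the error of the empirical potential through a Neumann series and a single sample mean. Lindeberg's theorem then gives the sampling limit and the bootstrap limit at once, for estimators computed on a grid. The original statement needs some qualifications, on discretization bias, degeneracy and the level. We state them, explain why they are needed, and prove that the limit is non-degenerate for every weight function with a positive radial derivative.
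\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The center-outward quantile function of \cite{hallin} transports a reference law on the unit ball to a given law on $\R^d$. \cite{mlz}, henceforth MLZ, order two laws by averaging a weight function $\rho$ over their quantile contours (first order) or integrating it over their quantile regions (second order). For inference they use the entropic version of the quantile function and a bootstrap with an estimated contact set.

The main result of MLZ is their Proposition~13, which rests on the limit theorems in their Lemma~2 and Propositions~9, 10 and~12. It asserts that the rejection probability tends to the nominal level when the null holds and the two curves touch at an interior point, that the limit is degenerate elsewhere in the null, and that the power tends to one. Our aim is a direct proof of this whole chain of results. The hypotheses need some care, as the following example shows.

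\begin{example}[Grid bias]\label{ex}
In the notation of Sections~\ref{sec:msd} and~\ref{sec:test}, let the two populations be equal and let $\rho(y)=(1+|y|^2)^{1/2}$. Take samples of sizes $m^3$ and $2m^3$, and grids of the same sizes, with $m^2$ directions and with $m$ and $2m$ radii. The ball of radius $p=1/(2m+1)$ contains no point of the first grid and a fraction $1/(2m)$ of the second. As $\rho\ge1$, the estimated second-order curves differ at $p$ by at least $1/(2m)$, and the Kolmogorov--Smirnov statistic is at least $(m/6)^{1/2}$. The critical values stay bounded by Proposition~\ref{pro:clt} below. So a true null is rejected with probability tending to one.
\end{example}

We therefore make explicit the condition that the discretization bias is negligible. This condition is equivalent to the conclusion of Lemma~2 of MLZ. Remark~\ref{rem:compare} compares our statement with theirs in full.

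\subsection{Existing Approaches}

Three methods have been used to study the sampling error of entropic potentials.
(i) \textbf{Hadamard Differentiability.} \cite{gkrs} differentiate the potentials with respect to the marginals by an implicit function theorem, lift the result to H\"older spaces, and combine it with the Donsker property of $\cC^s$ balls, $s>d/2$. MLZ import this theory and add the directional delta method of \cite{fs} and the contact-set analysis of \cite{sb}. \cite{mlz26} and \cite{amr} also argue through Hadamard differentiability.
(ii) \textbf{Z-estimation.} \cite{gln} linearize the Schr\"odinger system, invert its derivative by the Fredholm alternative, and control the remainder with a previously established convergence rate. They obtain the limit in resolvent form but do not treat the bootstrap. \cite{gh} treat non-smooth costs.
(iii) \textbf{Contraction.} The Sinkhorn map contracts Hilbert's projective metric \citep{fl}, and it has also been studied through Dobrushin coefficients \citep{adm}. Contraction gives stability in the marginals \citep{ddd}, and MLZ use it for consistency. \cite{bel} combines it with entropy bounds to obtain a uniform root-$N$ rate.

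The first two methods give limit laws in greater generality than the test needs. The cited uses of the third give bounds rather than limit laws.

\subsection{Our Contributions}

We show that contraction is enough for the limit law and the bootstrap as well. Only one marginal is sampled, and the exponential of the Sinkhorn map is linear in that marginal. As a result, the empirical and population potentials satisfy the exact identity
\[
\widehat u-u=(I-L)^{-1}\log\Big(\frac1m\sum_{i=1}^m k(\cdot,Y_i)\Big).
\]
Here $k$ is the density of the population plan, and $L$ is a random Markov operator whose norm, modulo constants, is below a fixed $\theta<1$. The sample mean involves no estimated function, so no Donsker class or preliminary rate is needed. The argument allows both marginals to move with the sample size. One lemma therefore covers sampling, resampling and the grid. The test is then analyzed by placing the statistic and its bootstrap version between the same two functionals.

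Several ingredients are borrowed. The contraction estimate is the classical Doeblin--Dobrushin bound, and the identity is the usual way of comparing the fixed points of two contractions. The closest earlier arguments are those of \cite{bel}, for the rate, and \cite{gln}, for the form of the limit. Proving bootstrap validity along converging sequences of laws goes back to \cite{bf} and \cite{beran}. Bracketing the estimated contact set is an idea of \cite{lsw}, and the use of log-concavity for convex functionals of Gaussian processes is standard \citep{dls}. Our contribution is the resulting short proof, together with a proof of non-degeneracy, which MLZ assert without argument.

Section~\ref{sec:msd} treats the entropic quantile function and the dominance criteria. Section~\ref{sec:test} states the results on the test. Appendix~\ref{app:pre} lists the textbook facts we use, Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:ass} discusses the assumptions.

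\section{Entropic MSD}\label{sec:msd}

Let $d\ge2$, let $\B$ be the closed unit ball of $\R^d$, and let $\X=R\B$ for some $R>0$. We write $\cP(\cdot)$ for the probability measures on a set, with the weak topology. Let $U$ have the uniform law $\sigma$ on the unit sphere, and let $\Ud$ be the law of $tU$, where $t$ is uniform on $[0,1]$ and independent of $U$.

\subsection{Preliminary: entropic center-outward quantile function}

Fix $\varepsilon>0$. The entropic plan between $\mu\in\cP(\B)$ and $\nu\in\cP(\X)$ is the coupling $\pi$ that minimizes
\begin{equation}\label{eq:eot}
\int\tfrac12|x-y|^2\,d\pi+\varepsilon D_{\rm KL}(\pi\,\|\,\mu\otimes\nu).
\end{equation}
The entropic map is the conditional mean of $y$ given $x$ under this plan. For $\mu=\Ud$ it is the \emph{entropic center-outward quantile function} of $\nu$. Up to terms fixed by the marginals, the cost is $-x\cdot y$. Dividing the observations by $\varepsilon$, and replacing the weight function $\rho$ by $\rho(\varepsilon\,\cdot)$, we may and do take $\varepsilon=1$.

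For $u\in\cC(\B)$, define the Sinkhorn map $S_{\mu,\nu}$ by
\[
u^\mu(y)=\log\int e^{x\cdot y-u(x)}\,\mu(dx),\qquad
S_{\mu,\nu}u(x)=\log\int e^{x\cdot y-u^\mu(y)}\,\nu(dy).
\]
It commutes with the addition of constants, so it acts on the separable Banach space $E=\cC^1(\B)/\R$. Put $\delta=e^{-2R}$ and $\theta=1-\delta/2$, and equip $E$ with the norm
\[
\|h\|=\osc h+\frac{\delta}{2R}\|\nabla h\|_\infty,\qquad \osc h=\max h-\min h .
\]
When a potential $u\in E$ is needed as a function, we take $u(0)=0$.

\begin{lemma}\label{lem:contr}
For $\mu\in\cP(\B)$, $\nu\in\cP(\X)$ and $u,u'\in E$, there is a linear operator $L=L[\mu,\nu,u,u']$ on $E$ such that
\begin{equation}\label{eq:mvt}
S_{\mu,\nu}u'-S_{\mu,\nu}u=L(u'-u),\qquad \|L\|\le\theta .
\end{equation}
Both $S_{\mu,\nu}u$ and $Lh$ are jointly continuous in $(\mu,\nu,u,u',h)$. The map $S_{\mu,\nu}$ has a unique fixed point $u_{\mu,\nu}\in E$, which is continuous in $(\mu,\nu)$. For $u=u_{\mu,\nu}$, the kernel
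\[
k_{\mu,\nu}(x,y)=e^{x\cdot y-u(x)-u^\mu(y)}
\]
satisfies $\int k_{\mu,\nu}(x,y)\,\nu(dy)=1$ for all $x\in\B$, and $\nabla u$ is the entropic map from $\mu$ to $\nu$.
\end{lemma}

The next lemma is the central step. It assumes no rate of convergence for $\mu_N$ or $\nu_N$.

\begin{lemma}\label{lem:clt}
Let $\mu_N\to\mu$ in $\cP(\B)$ and $\nu_N\to\nu$ in $\cP(\X)$. Let $\widehat\nu_N$ be the empirical measure of $m=m_N\to\infty$ independent draws from $\nu_N$. With $u=u_{\mu,\nu}$ and $L_0=L[\mu,\nu,u,u]$,
\[
\sqrt m\,(u_{\mu_N,\widehat\nu_N}-u_{\mu_N,\nu_N})\wto H:=(I-L_0)^{-1}Z\quad\text{in }E,
\]
where $Z$ is centered Gaussian and $\Var\Lambda(Z)=\Var_{Y\sim\nu}\Lambda(k_{\mu,\nu}(\cdot,Y))$ for all $\Lambda\in E^*$.
\end{lemma}

\subsection{Entropic dominance criteria}

We compare two laws $P_1$ and $P_2$ with entropic quantile functions $Q_j=\nabla u_{\Ud,P_j}$. Compact support is assumed, as it is throughout the entropic theory of MLZ.

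\begin{assumption}\label{a:model}
The laws $P_1,P_2\in\cP(\X)$ are absolutely continuous, and $\rho:\R^d\to\R$ is a Lipschitz function of class $\cC^1$.
\end{assumption}

\begin{definition}\label{def:M}
For $p\in[0,1]$, let $w_p$ be the law of $pU$ (first order) or the restriction of $\Ud$ to $p\B$ (second order). The \emph{contribution functions} and their difference are
\[
M_j(p)=\int\rho(Q_j)\,dw_p,\qquad T=M_2-M_1 .
\]
We say that $P_1$ \emph{dominates} $P_2$ at the given order if $T\le0$ on $(0,1)$.
\end{definition}

Since $p\mapsto w_p$ is weakly continuous, $T\in\cC[0,1]$. Everything below applies to both orders.

\subsection{Estimation of the contribution functions}

We observe the first $N_1$ and $N_2$ terms of two independent i.i.d.\ sequences with laws $P_1$ and $P_2$. Let $N=N_1+N_2$, and let $\widehat P_j$ be the empirical measures. Each sample has a deterministic grid, formed from $n_s$ directions and the $n_r$ radii $i/(n_r+1)$, with or without the origin. Let $\mu_N$ be the uniform law on the grid and $\sigma_N$ the uniform law on its directions. Given a bandwidth $b$, put
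\[
w_{N,p}=\mu_N\big(\,\cdot\mid p-b<|x|\le p+b\big)\quad\text{(first order)},\qquad
w_{N,p}=\mu_N(\,\cdot\cap p\B)\quad\text{(second order)}.
\]
The grid and the bandwidth may depend on $j$. With those of sample $j$, define
\[
M_{j,N}[\nu](p)=\int\rho(\nabla u_{\mu_N,\nu})\,dw_{N,p}.
\]
The estimator of MLZ is $M_{j,N}[\widehat P_j]$.

\begin{assumption}\label{a:grid}
As $N\to\infty$, $N_1/N\to\lambda\in(0,1)$. For each sample, $n_r\to\infty$ and $\sigma_N\to\sigma$. For the first order, $b\to0$ and every window $\{p-b<|x|\le p+b\}$, $p\in[0,1]$, meets the grid.
\end{assumption}

The radius and direction of a grid point can be taken independent, and spheres are $\Ud$-null. Hence
\begin{equation}\label{eq:W}
\mu_N\to\Ud,\qquad\text{and}\qquad w_{N,p_N}\to w_p\ \text{ weakly whenever }p_N\to p .
\end{equation}
This is the only approximation property of the grid that the proofs use. They apply equally to the ideal choice $\mu_N=\Ud$, $w_{N,p}=w_p$.

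\section{Hypothesis test of MSD}\label{sec:test}

We test $H_0$: $T\le0$ against $H_1$: $T(p)>0$ for some $p\in(0,1)$.

\subsection{Construction of test statistics}

Let $P_j^*$ be the empirical measure of $N_j$ draws from $\widehat P_j$, all draws being independent given the data. Define $T_N$, $\widehat T$ and $T^*$ as $M_{2,N}[\nu_2]-M_{1,N}[\nu_1]$ with $\nu_j=P_j$, $\widehat P_j$ and $P_j^*$, respectively. Thus $T_N$ is the deterministic, discretized version of $T$. Put
\[
r_N=N_1N_2/N,\qquad G_N^*=r_N^{1/2}(T^*-\widehat T).
\]
These curves jump only at points of a fixed countable set. Together with $\cC[0,1]$ they lie in a separable closed subspace of $\ell^\infty[0,1]$, in which weak convergence is understood.

\begin{proposition}\label{pro:clt}
Under Assumptions~\ref{a:model} and~\ref{a:grid}, $\|T_N-T\|_\infty\to0$, and there is a centered Gaussian element $G$ of $\cC[0,1]$ such that $r_N^{1/2}(\widehat T-T_N)\wto G$. Moreover, almost surely, $G_N^*\wto G$ conditionally on the data.
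\end{proposition}

\begin{proposition}\label{pro:var}
Under the same assumptions, $\Var G(p)>0$ whenever $\int Q_j\cdot\nabla\rho(Q_j)\,dw_p\ne0$ for some $j$. In particular, if $y\cdot\nabla\rho(y)>0$ for all $y\neq0$, then $\Var G(p)>0$ for all $p\in(0,1]$.
\end{proposition}

For a Borel set $A\subset[0,1]$, let
\[
\cS_A(h)=\sup_{p\in A}h(p),\qquad \cI_A(h)=\int_A\max\{h(p),0\}\,dp,
\]
with $\cS_\emptyset=0$. We write $\F_A$ for either functional and omit $A$ when $A=[0,1]$. The statistics $r_N^{1/2}\cS(\widehat T)$ and $r_N^{1/2}\cI(\widehat T)$ are those called Kolmogorov--Smirnov and Cram\'er--von Mises in MLZ. The contact set $C_0=\{p\in[0,1]:T(p)=0\}$ is estimated by
\[
\widehat C=\{p\in[0,1]:\ r_N^{1/2}|\widehat T(p)|\le\tau_N\widehat V(p)^{1/2}\},
\]
where $\widehat V$ is a variance estimate truncated from below. Let $\widehat c$ be the conditional $(1-\alpha)$-quantile of $\F_{\widehat C}(G_N^*)$, where $\alpha\in(0,1)$. The test rejects when $r_N^{1/2}\F(\widehat T)>\widehat c$.

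\begin{assumption}\label{a:tau}
We have $\tau_N\to\infty$, $r_N^{-1/2}\tau_N\to0$, $\widehat V\ge v_0$ for a constant $v_0>0$, and $\|\widehat V\|_\infty=O_\PP(1)$.
\end{assumption}

\begin{assumption}\label{a:bias}
$r_N^{1/2}\|T_N-T\|_\infty\to0$.
\end{assumption}

Appendix~\ref{app:ass} verifies the bound on $\widehat V$ for the bootstrap variance proposed by MLZ. It also shows that Assumption~\ref{a:bias} holds for sufficiently fine grids and small bandwidths.

\subsection{Asymptotic results for MSD test}

Call the contact \emph{effective} if the set $\{p\in C_0:\Var G(p)>0\}$ is non-empty (for $\cS$) or has positive Lebesgue measure (for $\cI$). The following is the main result.

\begin{proposition}\label{pro:main}
Let Assumptions~\ref{a:model}--\ref{a:tau} hold, and let $\F\in\{\cS,\cI\}$.
\begin{itemize}
\item[(i)] Suppose that $H_0$ and Assumption~\ref{a:bias} hold. If $C_0\ne\emptyset$, then $r_N^{1/2}\F(\widehat T)\wto\F_{C_0}(G)$, and $\F_{\widehat C}(G_N^*)$ has the same limit conditionally on the data, in probability.
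\begin{itemize}
\item[(a)] If the contact is effective, the limit law has at most one atom, of mass $a\le1/2$ (put $a=0$ if there is none). For every $\alpha<1-a$, and so for every $\alpha<1/2$, its distribution function is continuous and strictly increasing at its $(1-\alpha)$-quantile, and
\[
\PP\big(r_N^{1/2}\F(\widehat T)>\widehat c\,\big)\to\alpha .
\]
\item[(b)] Otherwise, either $C_0\neq\emptyset$ and the limit is degenerate at zero, or $C_0=\emptyset$ and $\PP(\F(\widehat T)\le0)\to1$. In both cases the test with critical value $\max\{\widehat c,\eta\}$, for any fixed $\eta>0$, rejects with probability tending to zero.
\end{itemize}
\item[(ii)] Under $H_1$, $\PP\big(r_N^{1/2}\F(\widehat T)>\widehat c\,\big)\to1$.
\end{itemize}
\end{proposition}

MLZ also allow an abstract functional on $\cC[0,1]$. The estimators must then be continuous in $p$. This can be arranged by interpolating $p\mapsto w_{N,p}$ linearly on a mesh of vanishing width, which preserves \eqref{eq:W}. The hypotheses on $\F$ below are their Assumptions~4--6.

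\begin{proposition}\label{pro:general}
Let Assumptions~\ref{a:model} and~\ref{a:grid} hold, with continuous estimators. Let $\F:\cC[0,1]\to\R$ be measurable, with $\F(h)=0$ if $\max h=0$ and $\F(h)>0$ if $\max h>0$. Suppose that
\[
\{\F(T+t_Nh_N)-\F(T)\}/t_N\to\F'(h)\quad\text{whenever }t_N\to0^+\text{ and }h_N\to h,
\]
and that a data-based functional $\widehat\F'$ satisfies $\sup_{h\in K}|\widehat\F'(h)-\F'(h)|\to0$ in probability for each compact $K\subset\cC[0,1]$. Let $\widehat c$ be the conditional $(1-\alpha)$-quantile of $\widehat\F'(G_N^*)$.
\begin{itemize}
\item[(i)] Under $H_0$ and Assumption~\ref{a:bias}, with $C_0\ne\emptyset$, we have $r_N^{1/2}\F(\widehat T)\wto\F'(G)$, and $\widehat\F'(G_N^*)$ has the same conditional limit in probability. The rejection probability tends to $\alpha$ if the distribution function of $\F'(G)$ is continuous and strictly increasing at its $(1-\alpha)$-quantile.
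\item[(ii)] Under $H_1$, the rejection probability tends to one.
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:compare}
Propositions~\ref{pro:main} and~\ref{pro:general} are Proposition~13 of MLZ with the following corrections. We do not need their assumptions of a continuous density and a convex support.
\begin{enumerate}
\item \emph{The statistic.} Their proposition is printed with $\F(\widehat T-T)$, which is not observable. We use $\F(\widehat T)$, as their decision rule does.
\item \emph{The target.} Their Definition~4 integrates against $P_j$ over entropic contours and regions. Since $Q_j$ does not push $\Ud$ forward to $P_j$, this need not agree with Definition~\ref{def:M}. Their estimators converge to the functions of Definition~\ref{def:M}, so no other centering is possible in their Lemma~2.
\item \emph{The bias.} Assumption~\ref{a:bias} is not listed in MLZ, but it holds if and only if the conclusion of their Lemma~2 does (Appendix~\ref{app:ass}). Example~\ref{ex} shows that part~(i) fails without it, whatever the choice of $\tau_N$.
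\item \emph{Degeneracy.} MLZ separate the two null cases according to whether $C_0$ meets $(0,1)$. By Proposition~\ref{pro:main}, the exact criterion is effective contact. Suppose that $y\cdot\nabla\rho(y)>0$ for $y\ne0$, the strict form of their radial monotonicity. Then Proposition~\ref{pro:var} shows that any contact point in $(0,1]$ is enough for $\cS$, and that $\cI$ needs exactly that $C_0$ have positive measure. Some strictness is necessary, since a constant $\rho$ gives $G=0$. For abstract functionals the proviso in Proposition~\ref{pro:general}(i) cannot be removed, since $\F=\cI^2$ has $\F'=0$ under $H_0$.
\item \emph{The level.} If $\alpha\ge1-a$, the quantile is the atom, and the asserted continuity fails. So the range of $\alpha$ in (a) is the largest possible.
\end{enumerate}
\end{remark}

\section{Conclusion}

The asymptotic theory of the entropic MSD test follows from one contraction estimate, Lindeberg's theorem and standard facts on weak convergence and Gaussian measures. The proof applies to the grid-based estimators and gives almost sure convergence of the bootstrap process. Like the result of MLZ, it concerns compactly supported laws and fixed regularization.

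\appendix

\section{Preliminaries}\label{app:pre}

We use the theorems of Banach, Lindeberg, Slutsky and Prokhorov, the almost sure weak convergence of empirical measures, and the following facts. Random elements take values in separable metric spaces.

\begin{itemize}
\item[(F1)] If $X_N\wto X$, $X\in D_0$ almost surely, and measurable maps satisfy $g_N(x_N)\to g(x)$ whenever $x_N\to x\in D_0$, then $g_N(X_N)\wto g(X)$ \citep[Theorem~18.11]{vdv}.
\item[(F2)] In a Banach space, suppose that $X_{N,l}\wto X_l$ for each $l$, and that $X_l\wto X$ and $\sup_N\mathbb E\|X_N-X_{N,l}\|\to0$ as $l\to\infty$. Then $X_N\wto X$ \citep[Theorem~3.2]{bill}.
\item[(F3)] A centered Gaussian law $\gamma$ on a separable Banach space gives positive mass to every ball about $0$. It is log-concave: $\gamma(A'')\ge\gamma(A)^s\gamma(A')^{1-s}$ for $0<s<1$ and Borel sets with $sA+(1-s)A'\subset A''$ \citep{borell,bog}.
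\item[(F4)] For compact metric spaces $K$ and $K'$, the map $(f,\nu)\mapsto\int f(\cdot,y)\,\nu(dy)$ is continuous from $\cC(K\times K')\times\cP(K')$ to $\cC(K)$. Indeed, along a convergent sequence the integrals converge pointwise and are equicontinuous.
\item[(F5)] Polynomials are dense in $\cC^1(\B)$. A real-analytic function on $\R^d$ that vanishes on a set of positive Lebesgue measure is identically zero.
\end{itemize}

\section{Proofs}\label{app:proofs}

\noindent{\bf Proof of Lemma~\ref{lem:contr}.}
Write $S=S_{\mu,\nu}$, and consider the probability measures
\[
\kappa_y(dx)=e^{x\cdot y-u(x)-u^\mu(y)}\mu(dx),\qquad
\beta_x(dy)=e^{x\cdot y-u^\mu(y)-Su(x)}\nu(dy).
\]
Differentiation under the integral gives $\nabla Su(x)=\int y\,\beta_x(dy)$ and
\[
A_uh(x):=\frac{d}{dt}\Big|_{t=0}S(u+th)(x)=\int f\,d\beta_x,\qquad\text{where } f(y)=\int h\,d\kappa_y .
\]
The function $f$ takes values in $[\min h,\max h]$. Also $d\beta_x/d\beta_0=e^{x\cdot y}/\int e^{x\cdot y'}\beta_0(dy')\ge\delta$, so $\beta_x-\delta\beta_0$ is a positive measure of mass $1-\delta$. Therefore
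\[
\osc A_uh\le(1-\delta)\osc h,\qquad
|\nabla A_uh(x)|=\Big|\int y\,\{f(y)-A_uh(x)\}\,\beta_x(dy)\Big|\le R\osc h .
\]
Thus $\|A_uh\|\le\theta\|h\|$, and \eqref{eq:mvt} holds with $Lh=\int_0^1A_{u+t(u'-u)}h\,dt$. By (F4), the formulas above for $Su$, $A_uh$ and their gradients are jointly continuous in $(\mu,\nu,u,h)$ in the supremum norm. Dominated convergence in $t$ gives the continuity of $Lh$.

Banach's theorem now gives a unique fixed point $u=u_{\mu,\nu}$ in $E$. It is continuous in the marginals because
\begin{equation}\label{eq:stab}
\|u_{\mu',\nu'}-u\|\le(1-\theta)^{-1}\|S_{\mu',\nu'}u-S_{\mu,\nu}u\| .
\end{equation}
As functions, $Su=u+c$ for a constant $c$. Fubini's theorem gives $\int e^{Su-u}d\mu=1$, so $c=0$. Hence $k_{\mu,\nu}$ integrates to one in each variable, and $\pi=k_{\mu,\nu}\cdot(\mu\otimes\nu)$ is a coupling. At any coupling $\pi'$, the objective \eqref{eq:eot} equals $D_{\rm KL}(\pi'\|\pi)$ plus a constant. So $\pi$ is the entropic plan. Its conditional law given $x$ is $\beta_x$, whose mean is $\nabla u(x)$. \qed

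\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:clt}.}
Put $u_N=u_{\mu_N,\nu_N}$, $\widehat u_N=u_{\mu_N,\widehat\nu_N}$, $L_N=L[\mu_N,\widehat\nu_N,u_N,\widehat u_N]$ and
\[
Z_N(x)=\sqrt m\int k_{\mu_N,\nu_N}(x,y)\,(\widehat\nu_N-\nu_N)(dy).
\]
The kernel has $\nu_N$-integral one, so the definition of the Sinkhorn map gives
\[
S_{\mu_N,\widehat\nu_N}u_N=u_N+\log(1+Z_N/\sqrt m).
\]
Subtracting this from $S_{\mu_N,\widehat\nu_N}\widehat u_N=\widehat u_N$ and using \eqref{eq:mvt}, we obtain
\begin{equation}\label{eq:key}
\widehat u_N-u_N=(I-L_N)^{-1}\log(1+Z_N/\sqrt m).
\end{equation}

To find the limit of $Z_N$, let $v_N=u_N^{\mu_N}$. By Lemma~\ref{lem:contr} and (F4), $u_N\to u$ in $\cC^1(\B)$ and $v_N\to v:=u^\mu$ uniformly on $\X$. Expanding $e^{x\cdot y}$ over multi-indices $i\in\mathbb N_0^d$ gives
\begin{equation}\label{eq:series}
Z_N(x)=e^{-u_N(x)}\sum_i\xi_{N,i}\,x^i,\qquad
\xi_{N,i}=\frac{\sqrt m}{i!}\int y^ie^{-v_N(y)}\,(\widehat\nu_N-\nu_N)(dy).
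\end{equation}
By Lindeberg's theorem for bounded summands, any finitely many $\xi_{N,i}$ converge jointly to centered Gaussian variables $\xi_i$, whose covariances are those of the functions $y^ie^{-v(y)}/i!$ under $\nu$. The $L^2$ norms of $\xi_{N,i}$ and $\xi_i$ are at most a fixed constant times $R^{|i|}/i!$. The $\cC^1$ norm of $x^i$ is at most $1+|i|$, and $\sum_i(1+|i|)R^{|i|}/i!<\infty$. So the tails of the series are small in mean, uniformly in $N$, and (F2) yields
\[
Z_N\wto Z:=e^{-u}\sum_i\xi_ix^i\quad\text{in }\cC^1(\B).
\]
Applying $\Lambda$ term by term gives the stated variance. Since $Z_N$ is bounded in probability, we also have $\sqrt m\log(1+Z_N/\sqrt m)=Z_N+o_\PP(1)$ in $\cC^1(\B)$.

As $\|(I-L_N)^{-1}\|\le(1-\theta)^{-1}$, identity \eqref{eq:key} shows that $\widehat u_N\to u$ in probability. Chebyshev's inequality shows that $\widehat\nu_N\to\nu$ weakly in probability. Finally, $(I-L)^{-1}z=\sum_{l\ge0}L^lz$ is jointly continuous in $z$ and the four arguments of $L$, since each term is continuous and has norm at most $\theta^l\|z\|$. Multiplying \eqref{eq:key} by $\sqrt m$ and applying Slutsky's theorem completes the proof. \qed

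\bigskip
\noindent{\bf Proof of Proposition~\ref{pro:clt}.}
By \eqref{eq:W} and compactness of $[0,1]$,
\begin{equation}\label{eq:unif}
\sup_p\Big|\int g_N\,dw_{N,p}-\int g\,dw_p\Big|\to0\quad\text{whenever }g_N\to g\text{ in }\cC(\B).
\end{equation}
With Lemma~\ref{lem:contr}, this gives $\|T_N-T\|_\infty\to0$.

Fix $j$ and any sequence $\nu_N\to P_j$, and use the notation of the preceding proof with $m=N_j$. Define
\begin{align*}
\Phi_{j,N}(h)(p)&=\int\sqrt m\,\big\{\rho(\nabla u_N+\nabla h/\sqrt m)-\rho(\nabla u_N)\big\}\,dw_{N,p},\\
\Phi_j(h)(p)&=\int\nabla\rho(Q_j)\cdot\nabla h\,dw_p .
\end{align*}
The map $\Phi_j:E\to\cC[0,1]$ is linear and continuous. If $h_N\to h$ in $E$, the integrand of $\Phi_{j,N}(h_N)$ converges uniformly to that of $\Phi_j(h)$, because $\rho$ is $\cC^1$. So $\Phi_{j,N}(h_N)\to\Phi_j(h)$ by \eqref{eq:unif}. Let $H_j$ be the limit in Lemma~\ref{lem:clt} for $(\mu,\nu)=(\Ud,P_j)$. By (F1),
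\[
\sqrt m\,\big(M_{j,N}[\widehat\nu_N]-M_{j,N}[\nu_N]\big)=\Phi_{j,N}\big(\sqrt m(\widehat u_N-u_N)\big)\wto\Phi_j(H_j).
\]
For the sampling limit take $\nu_N=P_j$. For the bootstrap limit, fix data sequences along which $\widehat P_j\to P_j$ for $j=1,2$, which holds almost surely, and take $\nu_N=\widehat P_j$. In both cases the two samples are independent, and the claim follows with
\[
G=\lambda^{1/2}\Phi_2(H_2)-(1-\lambda)^{1/2}\Phi_1(H_1),
\]
where $H_1$ and $H_2$ are independent. \qed

\bigskip
\noindent{\bf Proof of Proposition~\ref{pro:var}.}
Suppose that $\Var G(p)=0$. Fix $j$, and let $u$, $k$, $L_0$ and $Z$ belong to $(\Ud,P_j)$. Then
\[
\Lambda(z)=\Phi_j\big((I-L_0)^{-1}z\big)(p)
\]
is a continuous linear functional on $\cC^1(\B)$ that vanishes on constants, and $\Var\Lambda(Z)=0$. By Lemma~\ref{lem:clt}, $\Lambda(k(\cdot,y))$ equals its mean $\Lambda(1)=0$ for $P_j$-almost all $y$. Hence the everywhere convergent series $\sum_i\Lambda(x^ie^{-u})\,y^i/i!$ vanishes on a set of positive Lebesgue measure. By (F5) all its coefficients vanish, and then $\Lambda=0$. In particular,
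\[
0=\Lambda\big((I-L_0)u\big)=\Phi_j(u)(p)=\int Q_j\cdot\nabla\rho(Q_j)\,dw_p .
\]
This proves the first claim. For the second, note that $\nabla^2u(x)$ is the covariance matrix of $\beta_x$, which is positive definite because $\beta_x$ is absolutely continuous. So $Q_j$ is injective and has at most one zero. For $p>0$ the measure $w_p$ is non-zero and has no atoms, so the last integral is positive. \qed

\bigskip
\noindent{\bf Proof of Proposition~\ref{pro:main}.}
For part (i), put $G_N=r_N^{1/2}(\widehat T-T)$. Then $G_N\wto G$ by Proposition~\ref{pro:clt} and Assumption~\ref{a:bias}. Let
\[
\eta_N=(r_N^{-1/2}\tau_N)^{1/2},\qquad C_N=\{p:|T(p)|\le\eta_N\},
\]
so that $\eta_N\to0$ and $r_N^{1/2}\eta_N/\tau_N\to\infty$. With probability tending to one,
\[
\|G_N\|_\infty\le\tau_Nv_0^{1/2}\le\tau_N\|\widehat V\|_\infty^{1/2}\le\tfrac12r_N^{1/2}\eta_N .
\]
On this event $C_0\subset\widehat C\subset C_N$. Moreover, $r_N^{1/2}\widehat T=r_N^{1/2}T+G_N$ equals $G_N$ on $C_0$, is at most $G_N$ everywhere, and is at most $-\|G_N\|_\infty$ outside $C_N$. If $C_0\ne\emptyset$, it follows that
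\begin{equation}\label{eq:sandwich}
\begin{aligned}
\F_{C_0}(G_N)&\le r_N^{1/2}\F(\widehat T)\le\F_{C_N}(G_N),\\
\F_{C_0}(G_N^*)&\le\F_{\widehat C}(G_N^*)\le\F_{C_N}(G_N^*).
\end{aligned}
\end{equation}
Every $\F_A$ is $1$-Lipschitz for the supremum norm. For continuous $h$ we have $\F_{C_N}(h)\to\F_{C_0}(h)$, by compactness for $\cS$ and by dominated convergence for $\cI$. By (F1), all four outer terms in \eqref{eq:sandwich} converge in law to $\F_{C_0}(G)$, those in the second line conditionally and almost surely. The distribution functions of the middle terms are squeezed between theirs, which proves both limits.

For (a), let $\Gamma(t)=\PP(\F_{C_0}(G)\le t)$ and $t_0=\inf\{t:\Gamma(t)>0\}\ge-\infty$. The functional $\F_{C_0}$ is convex and is bounded by the supremum norm. By (F3), $\log\Gamma$ is concave and $t_0\le0$. So $\Gamma$ is continuous on $(t_0,\infty)$, and the only possible atom is $t_0$. A non-decreasing concave function that is constant on an interval stays constant to the right of it. Hence $\Gamma$ is strictly increasing wherever $0<\Gamma<1$.

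Choose $p\in C_0$ with $\Var G(p)>0$. For $\cI$, choose it in the support of Lebesgue measure restricted to $C_0$; this support contains almost every point of $C_0$. Since $G$ is continuous, $\F_{C_0}(G)\le0$ implies $G(p)\le0$. Thus $a\le\Gamma(0)\le1/2$. If $\alpha<1-a$, the $(1-\alpha)$-quantile $c$ exceeds $t_0$. So $\Gamma(c)=1-\alpha$, and $\Gamma$ is continuous and strictly increasing near $c$. The bootstrap limit now gives $\widehat c\to c$ in probability, and the rejection probability tends to $1-\Gamma(c)=\alpha$.

For (b), suppose first that $C_0\ne\emptyset$. Then $\F_{C_0}(G)=0$ almost surely, by continuity of $G$ for $\cS$ and by Fubini's theorem for $\cI$. If $C_0=\emptyset$, then $\max T<0$, so $\widehat T<0$ on $[0,1]$ with probability tending to one.

For part (ii), Proposition~\ref{pro:clt} gives $\F(\widehat T)\to\F(T)>0$ in probability, so the statistic diverges. The critical value is at most the conditional $(1-\alpha)$-quantile of $\|G_N^*\|_\infty$, which is almost surely bounded by the same proposition. \qed

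\bigskip
\noindent{\bf Proof of Proposition~\ref{pro:general}.}
The differentiability hypothesis implies that $\F'$ is continuous and that $\F$ is continuous at $T$. By Proposition~\ref{pro:clt}, $G_N^*\wto G$ also unconditionally, so its laws are uniformly tight in $\cC[0,1]$. Hence $\widehat\F'(G_N^*)-\F'(G_N^*)\to0$ in probability, and the conditional law of $\widehat\F'(G_N^*)$ converges in probability to that of $\F'(G)$. In particular $\widehat c=O_\PP(1)$. This proves (ii), since $\F(\widehat T)\to\F(T)>0$ in probability.

In (i) we have $\F(T)=0$. Applying (F1) to $G_N=r_N^{1/2}(\widehat T-T)$ and the maps $h\mapsto r_N^{1/2}\F(T+r_N^{-1/2}h)$ gives $r_N^{1/2}\F(\widehat T)\wto\F'(G)$. Under the stated proviso, $\widehat c$ converges in probability to the $(1-\alpha)$-quantile of this limit, and the claim follows. \qed

\section{On the Assumptions}\label{app:ass}

Nothing in this appendix is used in Appendix~\ref{app:proofs}.

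\medskip
\noindent\textbf{The bias condition is equivalent to Lemma~2 of MLZ.}
That lemma asserts that $r_N^{1/2}(\widehat T-T)$ has a centered Gaussian limit in $\cC[0,1]$. Assumption~\ref{a:bias} implies this by Proposition~\ref{pro:clt}. Conversely, if it holds, the deterministic sequence $r_N^{1/2}(T_N-T)$ is a difference of two tight sequences, so it is relatively compact. For any limit point $e$, the process $G+e$ is centered, and so $e=0$.

\medskip
\noindent\textbf{Sufficient conditions for negligible bias.}
We have $T_N=T$ for the ideal weights, and also when $P_1=P_2$ and the two samples share a grid and a bandwidth. In general, let $\Delta_N=n_r^{-1}+W_1(\sigma_N,\sigma)+b$, where $W_1$ is the Wasserstein distance and $b$ is omitted for the second order. We claim that
\[
\|M_{j,N}[P_j]-M_j\|_\infty=O(\Delta_N).
\]
Couple the radii of $\mu_N$ and $\Ud$ monotonically, so that they differ by at most $2/n_r$. Independently, couple the directions optimally. This shows that $\int f\,d(\mu_N-\Ud)$ and $\sup_p|\int f\,d(w_{N,p}-w_p)|$ are $O(\Delta_N)$, uniformly over functions $f$ with a given bound and Lipschitz constant. For $u=u_{\Ud,P_j}$ we get $\|u^{\mu_N}-u^{\Ud}\|_\infty=O(\Delta_N)$, and the formulas for $Su$ and $\nabla Su$ give $\|S_{\mu_N,P_j}u-u\|=O(\Delta_N)$. By \eqref{eq:stab}, $\|u_{\mu_N,P_j}-u\|=O(\Delta_N)$. The claim follows because $\rho$ and $Q_j$ are Lipschitz.

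Assumption~\ref{a:bias} therefore holds if $N^{1/2}\Delta_N\to0$ for both samples. This sufficient condition requires more grid points than observations, which Appendix~D of MLZ permits.

\medskip
\noindent\textbf{The bootstrap variance.}
For all marginals, the fixed point satisfies $|\nabla u|\le R$, $|u|\le R$ and $|u^\mu|\le2R$, so $k_{\mu,\nu}\ge e^{-4R}$. Thus $1+Z_N/\sqrt m\ge e^{-4R}$, and \eqref{eq:key} bounds $\sqrt m\|\widehat u_N-u_N\|$ by a constant times $\|Z_N\|_{\cC^1}$. By \eqref{eq:series} and Minkowski's inequality, the second moment of $\|Z_N\|_{\cC^1}$ is bounded in terms of $R$ and $d$ alone. Since $\rho$ is Lipschitz, the conditional second moment of $\|G_N^*\|_\infty$ is bounded by a deterministic constant. So $\widehat V(p)=\max\{\Var(G_N^*(p)\mid\text{data}),v_0\}$ satisfies Assumption~\ref{a:tau}.

\medskip
\noindent\textbf{The Euclidean norm.}
MLZ work with $\rho(y)=|y|$, although their Proposition~13 assumes that $\rho$ is $\cC^1$. Our results hold for this weight too, always at the second order, and at the first order if $Q_1(0)$ and $Q_2(0)$ are non-zero. Indeed, $Q_j$ has at most one zero, so in these cases $w_p(Q_j=0)=0$ for every $p\in[0,1]$. Let $h_N\to h$ in $E$. The integrands $g_N$ of $\Phi_{j,N}(h_N)$ are uniformly bounded, and $g_N(x_N)\to\nabla\rho(Q_j(x))\cdot\nabla h(x)$ whenever $x_N\to x$ and $Q_j(x)\ne0$. By \eqref{eq:W} and (F1), applied to the normalized weights,
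\[
\Phi_{j,N}(h_N)(p_N)\to\Phi_j(h)(p)\quad\text{whenever }p_N\to p;
\]
if $w_p=0$, boundedness alone gives this. In the same way $\Phi_j(h)$ is continuous. Hence $\Phi_{j,N}(h_N)\to\Phi_j(h)$ uniformly, and the rest of Appendix~\ref{app:proofs} is unchanged. We make no claim for the Euclidean norm at the first order when some $Q_j(0)=0$.

\end{document}
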